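# How Many Factors Can a Group Factorized Interaction Model Use?

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Group Factorized High order Interactions Model (Group FHIM) writes the interactions among $p$ features as the off-diagonal part of $\sum_k a_ka_k^T$ and charges each factor its unsquared group norm. We ask how many factors this penalty can put to use. The answer is $p^{6/5}$, up to logarithmic factors. For every grouping and every loss, the largest $O(p^{6/5}\log(1/\varepsilon))$ factors of a global minimizer carry all but an $\varepsilon$ fraction of its penalty. Conversely, there are models with $p^{6/5}/\log^{O(1)}p$ factors of equal norm in which every minimum-penalty factorization approximately recovers almost all of them. In these models, polynomially fewer factors can cost polynomially more. We also bound the exact number of nonzero factors by $O(p^{8/5}\log p)$, improving on the quadratic Carathéodory bound.

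## 1 Introduction

Factorized models make it practical to search for interactions among many features. In Group FHIM, due to Purushotham, Min, Kuo and Gerstein [18], the features come in known groups. The interaction matrix is a sum of symmetric rank-one terms with its diagonal deleted, and each factor pays a group lasso penalty. The number of factors is not fixed in advance: factors are added until the penalty sets one to zero.

It is therefore natural to ask how many factors the penalty itself can favor. Two guesses suggest themselves. Since $p$ factors can represent any interaction matrix, and since the penalty is concave in the weight of a rank-one term, one might expect that no more than $p$ are useful. On the other hand, there are $\binom p2$ interactions to fit, and dimension counting gives no better bound.

In this paper, we show that both guesses are wrong. Our contributions are the following. (1) We prove a compression theorem, which bounds the effective number of factors by $O(p^{6/5})$ for all groupings and by $O(p)$ for groups of bounded size. (2) We prove that the exponent $6/5$ is sharp, even when the penalty need only be minimized up to a constant factor. (3) We show that the penalty identifies planted factors almost up to this threshold, where they far outnumber the features. (4) We give a subquadratic bound on the exact number of nonzero factors.

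## 2 Related Work

Sums of *squared* factor norms induce convex penalties on the product. They were studied by Bach, Mairal and Ponce [3] and Bach [2], and, for positive semidefinite matrices, by Balan et al. [4]. The standard bound on the number of terms comes from Carathéodory's theorem and is quadratic in the dimension. For decompositions into factors of bounded support, a quadratic number of terms can be necessary [12]. Atarashi, Oyama and Kurihara [1] relate factorization machines with squared $\ell_1$ penalties to $\ell_1$-regularized quadratic regression. They note that no such relation was known for the unsquared penalty.

Sums of *unsquared Euclidean* norms are well understood. Fan, Ding, Chen and Udell [7] show that they induce the Schatten-$1/2$ quasi-norm and that the minimum is attained with as many factors as the rank; see also [9]. Our lower bound shows that this fails by a polynomial factor for group norms. Freyaldenhoven [8] identifies sparse loadings by minimizing their $\ell_1$ norm over rotations, with fewer factors than variables. The asymptotic theory in [18], which extends that of the ungrouped FHIM [19], treats the number of factors as given. We know of no earlier subquadratic upper bound or superlinear lower bound for the Group FHIM penalty.

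Our proofs use several known ideas. The upper bounds start from Maurey's sampling method [17] and from Carathéodory's argument. The lower bound plays a net against an exponentially small probability, in the manner of Gluskin [10]. It also uses expansion as in [5], the decomposition of a vector into shells as in [6], and a counting step resembling the sparsity bounds of Nelson and Nguyen [15].

Section 3 formulates the problem. Section 4 proves the compression theorem. Section 5 states the results on minimizers and proves the upper bounds. Section 6 proves the lower bound, and Section 7 concludes.

## 3 Notations and Problem Formulation

Let $\mathcal G$ be a partition of $p\ge2$ features. For a vector $a$, let $a_g$ be its block in group $g$, and put $\|a\|_{\mathcal G}=\sum_g\|a_g\|$. Unmarked norms are Euclidean or operator norms. For a matrix $A$ with columns $a_k$, called factors, put
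$$\mathcal P(A)=\sum_k\|a_k\|_{\mathcal G},\qquad \mathcal S(A)=\sum_k\|a_k\|_{\mathcal G}^2 .$$
Let $\mathrm{od}(M)$ be $M$ with its diagonal set to zero. The constants $C,c$, and those implied by $\lesssim$, are absolute.

With a common tuning parameter $\lambda>0$ for the factors, Group FHIM minimizes
$$\mathcal L(\beta,\mathrm{od}(AA^T),\beta_0)+\lambda_\beta\|\beta\|_{\mathcal G}+\lambda\mathcal P(A). \tag{3.1}$$
We allow $A$ any finite number of columns. Say that $A$ *represents* $W$ if $\mathrm{od}(AA^T)=W$. Let $\Omega(W)$ be the infimum of $\mathcal P$ over representations of $W$, and let $\Omega_K(W)$ be the infimum over those with at most $K$ columns. A representation attaining $\Omega(W)$ is *optimal*. Whatever the loss, a global minimizer of (3.1) is an optimal representation of its own interaction matrix.

**Lemma 3.1.** *Every symmetric $W$ with zero diagonal has an optimal representation. Each optimal representation has at most $\binom p2$ nonzero columns.*

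*Proof.* The columns $\sqrt{|W_{ij}|}(\mathbf e_i\pm\mathbf e_j)$ give a representation. If a representation has more than $\binom p2$ nonzero columns, there is a nontrivial relation $\sum w_k\,\mathrm{od}(a_ka_k^T)=0$ among them. The columns $\sqrt{1+xw_k}\,a_k$ also represent $W$, and their penalty is nonnegative and strictly concave in $x$. It is therefore strictly smaller at a finite endpoint of the admissible interval, where a column vanishes. Iteration and compactness finish the proof. ∎

If $X$ has at most $q$ columns and is supported on at most $\nu$ groups, Cauchy–Schwarz gives
$$\mathcal P(X)\le\sqrt{\nu q}\,\|X\|_F. \tag{3.2}$$

We use the following standard inequalities.

* *Matrix Bernstein* [20]. Let $X_j$ be independent centered $p\times p$ matrices with $\|X_j\|\le R$. If $\sum\mathbb EX_jX_j^T$ and $\sum\mathbb EX_j^TX_j$ have norm at most $v$, then $\mathbb E\|\sum X_j\|\lesssim\sqrt{v\log p}+R\log p$.
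* *Spherical concentration* [14]. A function of independent uniform unit vectors in $\mathbb R^m$ that is 1-Lipschitz for the Euclidean product metric deviates from its mean, or median, by more than $x$ with probability at most $2\exp(-cmx^2)$.
* *Vector Hoeffding* [16]. For independent random signs, $\mathbb P(\|\sum\pm z_j\|>x)\le2\exp(-x^2/(2\sum\|z_j\|^2))$.
* *Bounded differences* [13]. If each of $N$ independent variables affects $f$ by at most $b$, then $\mathbb P(f>\mathbb Ef+x)\le\exp(-2x^2/(Nb^2))$.

## 4 Factor Compression

For a sufficiently large absolute constant $C$, define
$$\kappa=\Big\lceil C\min\Big\{p^{6/5},\ \sum_{g\in\mathcal G}|g|^2\Big\}\Big\rceil .$$

**Theorem 4.1.** *For every $A$, the matrix $\mathrm{od}(AA^T)$ has a representation $B$ with at most $\kappa$ columns and $\mathcal P(B)\le\sqrt{\kappa\,\mathcal S(A)}$.*

**Remark.** The proof exploits the deleted diagonal. A factor supported on one coordinate creates no interaction. We may therefore append such factors and perturb them so that they absorb the others.

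In this section we discard zero columns and write $c_k=\|a_k\|_{\mathcal G}$ and $d_g=\sum_k\|a_{kg}\|c_k$. Thus $\sum_gd_g=\mathcal S(A)$.

### 4.1 Eliminating Small Groups

**Lemma 4.1.** *Let $\mathcal T\subset\mathcal G$. Then $\mathrm{od}(AA^T)=\mathrm{od}(LL^T+A'A'^T)$, where $L$ has at most $p$ columns, $A'$ vanishes on $\mathcal T$, and*
$$\mathcal P(L)\le4\Big(\mathcal S(A)\sum_{g\in\mathcal T}|g|^2\Big)^{1/2},\qquad \mathcal S(A')\le2\mathcal S(A).$$

*Proof.* Ignore groups with $d_g=0$. Let $A_1$ consist of the rows in $\mathcal T$, and $A_2$ of the others. Let $T$ be diagonal with entries $t_g=\sqrt{2d_g}$ on $g\in\mathcal T$. Put $U=T^{-1}A_1$ and $Q=U^TU$. Then
$$\sum_l|Q_{kl}|c_l\le\sum_{g\in\mathcal T}\|a_{kg}\|d_g/t_g^2\le c_k/2 .$$
So for a power series $f(x)=\sum f_jx^j$, column $k$ of $Af(Q)$ has group norm at most $c_k\sum|f_j|2^{-j}$. This multiplier is $\sqrt2$ for $(1+x)^{-1/2}$. It is less than $1$ for $\psi(x)=((1+x)^{-1/2}-1)/x$.

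Put $R=(I+Q)^{-1/2}$ and $S=(I+UU^T)^{-1/2}=I+U\psi(Q)U^T$. Using $U^TS=RU^T$, we get
$$\begin{pmatrix}A_1&T\\A_2&0\end{pmatrix}\begin{pmatrix}R&RU^T\\-UR&S\end{pmatrix}=(A'\ \ L),$$
where
$$A'=\begin{pmatrix}0\\A_2R\end{pmatrix},\qquad L=ARU^T+\begin{pmatrix}T+A_1\psi(Q)U^T\\0\end{pmatrix}.$$
The second matrix in the product is orthogonal, so the off-diagonal part is preserved. Also $\mathcal S(A')\le2\mathcal S(A)$. Column $k$ of $U$ has $\ell_1$ norm at most $\sum_{g\in\mathcal T}\sqrt{|g|}\,\|a_{kg}\|/t_g$. Hence
$$\mathcal P(L)\le\sum_{g\in\mathcal T}\big(|g|t_g+3\sqrt{|g|}\,d_g/t_g\big)\le4\sum_{g\in\mathcal T}|g|\sqrt{d_g},$$
and Cauchy–Schwarz finishes the proof. ∎

### 4.2 Sampling and Exact Correction

*Proof of Theorem 4.1.* Taking $\mathcal T=\mathcal G$ gives the bound with $\sum|g|^2$. For the other bound we may assume that $p$ is large. Put $\rho=p^{1/5}$.

Apply Lemma 4.1 to the groups of size at most $\rho$, for which $\sum|g|^2\le\rho^6$. It remains to treat a nonzero matrix, again called $A$, supported on at most $\rho^4$ groups. We work on those groups and rescale so that $\mathcal S(A)=N:=\lceil\rho^6\rceil$. Put $\Sigma=AA^T$, so $\operatorname{tr}\Sigma\le N$. We shall factor $\Sigma+\rho^2I$ with $O(\rho^6)$ columns and penalty $O(\rho^6)$.

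Call a group *light* if $|g|\le\rho^2$ and $d_g\le\rho^3$, and *heavy* otherwise. There are at most $3\rho^3$ heavy groups. Subscripts $1$ and $2$ now denote light and heavy coordinates. Since $\langle x,a_k\rangle^2\le c_k\sum_g\|a_{kg}\|\|x_g\|^2$, we have
$$\|\Sigma_{11}\|\le\rho^3,\qquad\|\Sigma_{21}\|_F\le\|A_2\|_F\|A_1\|\lesssim\rho^{9/2}.$$

*Sampling.* Draw $b_1,\dots,b_N$ independently, each equal to $a_k/c_k$ with probability $c_k^2/N$. Put $E=\Sigma-\sum b_jb_j^T$ and $\delta=\rho^{-3/2}$. We claim that some outcome satisfies
$$\pm E\preceq\tfrac14(\delta\Sigma+\rho^2I),\qquad\|E\|_F\lesssim\rho^3,\qquad\operatorname{tr}E_{11}^4\lesssim\rho^9. \tag{4.1}$$

With $M=\Sigma+\rho^{7/2}I$, matrix Bernstein gives $\mathbb E\|M^{-1/2}EM^{-1/2}\|\lesssim\rho^{-7/4}\sqrt{\log p}=o(\delta)$. Also $\mathbb E\|E\|_F^2\le N$. Finally, $E_{11}$ is a sum of independent centered symmetric matrices $X_j$ with $\|X_j\|\le1$ and $V=\sum\mathbb EX_j^2\preceq\Sigma_{11}$. Expanding, and using $\operatorname{tr}(XYXY)\le\operatorname{tr}(X^2Y^2)$, gives
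$$\mathbb E\operatorname{tr}E_{11}^4\le\operatorname{tr}V+3\operatorname{tr}V^2\lesssim\rho^9 .$$
Markov's inequality proves the claim.

Keep the columns $\sqrt{1-\delta}\,b_j$, which cost at most $N$. What remains to be factored is
$$H=\rho^2I+F,\qquad F=\Sigma-(1-\delta)\sum b_jb_j^T=\delta\Sigma+(1-\delta)E .$$
By (4.1), $H\succeq\frac34\rho^2I$. Block Cholesky factorization supplies the columns $\binom{H_{11}^{1/2}}{Y}$, where $Y=F_{21}H_{11}^{-1/2}$, and leaves a Schur complement on the heavy groups.

*The light columns.* For $x\ge-\rho^2$,
$$\big|\sqrt{\rho^2+x}-\rho\big|\le\frac{|x|}\rho,\qquad\Big|\sqrt{\rho^2+x}-\rho-\frac x{2\rho}\Big|\le\frac{x^2}{2\rho^3}. \tag{4.2}$$
If $a$ is supported on light groups, then $\mathcal P(aa^T)=\|a\|_{\mathcal G}\|a\|_1\le\rho\|a\|_{\mathcal G}^2$. Hence $\mathcal P(F_{11})\le2\rho N$. Next, $\operatorname{tr}(\delta\Sigma_{11})^4\le\delta^4\rho^9N\lesssim\rho^9$, so $\operatorname{tr}F_{11}^4\lesssim\rho^9$ by the triangle inequality for the Schatten 4-norm. Now (3.2) and (4.2) give
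$$\mathcal P(H_{11}^{1/2})\lesssim\rho p+N+\sqrt{\rho^4p}\;\rho^{9/2}\rho^{-3}\lesssim\rho^6 .$$
Moreover, $\|Y\|_F\lesssim(\delta\rho^{9/2}+\rho^3)/\rho\lesssim\rho^2$, so $\mathcal P(Y)\lesssim\sqrt{\rho^3p}\,\rho^2=\rho^6$.

*The heavy columns.* The Schur complement is $\rho^2I+G\succeq0$, where
$$G=(1-\delta)E_{22}+\delta\Sigma_{22}-YY^T .$$
Let $\gamma_i$ be the eigenvalues of $G$. By Weyl's monotonicity theorem and the Hoffman–Wielandt inequality [11], we have $\gamma_i\le\mu_i+\eta_i$ for some $\mu_i,\eta_i\ge0$ with $\sum\eta_i^2\le\|E\|_F^2$ and $\sum\mu_i\le\delta N$. The same holds for $-\gamma_i$, with $\sum\mu_i\le\|Y\|_F^2$ instead.

For $0\le x\le\mu+\eta$ and $\tau>0$, we have $\min(x^2,\tau x)\le4\eta^2+2\tau\mu$. Take $\tau=\rho^{3/2}$ for the positive eigenvalues, and $\tau=\rho^2$ for the negative ones, which are at least $-\rho^2$. This yields
$$\sum_{\gamma_i\le\rho^{3/2}}\gamma_i^2\lesssim\rho^6,\qquad\sum_{\gamma_i>\rho^{3/2}}\gamma_i\lesssim\rho^{9/2}.$$
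Split $G=G_0+G_+$ spectrally according to these two sums. By (3.2) and (4.2),
$$\mathcal P\big((\rho^2I+G_0)^{1/2}\big)\lesssim\rho p+\sqrt{\rho^3p}\,\|G_0\|_F/\rho\lesssim\rho^6 .$$
The eigenvector factorization of $G_+$ costs at most $\sqrt{3\rho^3}\sum_{\gamma_i>\rho^{3/2}}\sqrt{\gamma_i}\lesssim\rho^6$. In all we have used $N+O(p)$ columns. ∎

## 5 Theoretical Properties

### 5.1 Upper Bounds on the Number of Factors

**Theorem 5.1.** *Let $A$ be an optimal representation of $W$, with group norms $c_1\ge c_2\ge\cdots$.*

*(i) For every $b>0$, at most $2\kappa$ of the $c_k$ lie in $[b,2b]$.*

*(ii) For every $j\ge0$, $\sum_{k>j}c_k\le\exp(-j/\kappa)\,\Omega(W)$.*

*(iii) For every $K\ge2\kappa$, $\Omega_K(W)\le(1+\exp(2-K/\kappa))\,\Omega(W)$.*

*Proof.* Any set $J$ of columns may be replaced using Theorem 4.1. Optimality therefore gives
$$\Big(\sum_Jc_k\Big)^2\le\kappa\sum_Jc_k^2,\qquad\text{hence}\qquad\sum_Jc_k\le\kappa\max_Jc_k .$$
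This proves (i). For the tails $T_j=\sum_{k>j}c_k$ it gives $T_{j+1}\le(1-1/\kappa)T_j$, which proves (ii).

For (iii), keep the first $j=K-\kappa$ columns and compress the rest. Since $\kappa c_{j+1}\le T_{j-\kappa}$, the new columns cost at most $\sqrt{\kappa c_{j+1}T_j}\le T_{j-\kappa}$. ∎

Theorem 5.1 leaves room for many exponentially small factors. The next theorem counts those as well.

**Theorem 5.2.** *Every optimal representation has $O(p\sqrt\kappa\log p)$ nonzero columns.*

*Proof.* Let $A$ have $K\le p^2$ columns, all nonzero. Write its thin singular value decomposition as $A=U\operatorname{diag}(\xi)V$, where $\xi_1\ge\xi_2\ge\cdots>0$ and $V$ has orthonormal rows. Fix $b>0$, put $M=1000p^5$, and let
$$J=\{k:b\le c_k<2b\},\qquad \mathcal I=\{i:b/M\le\xi_i\le bM\}.$$
We claim that $|J|\le|\mathcal I|^2$.

Otherwise there is a vector $w$ supported on $J$, with $\|w\|_\infty=\frac12$ and $\sum w_kc_k\le0$, such that $F=V\operatorname{diag}(w)V^T$ vanishes on $\mathcal I\times\mathcal I$. Put $\tilde V=V\operatorname{diag}(\sqrt{1+w_k})$. Since $\sqrt{1+x}\le1+x/2-x^2/16$ for $|x|\le\frac12$,
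$$\mathcal P(U\operatorname{diag}(\xi)\tilde V)\le\mathcal P(A)-b/64 .$$

For $k\in J$ we have $\xi_i|V_{ik}|\le2b$. If $j\le i$, then either both indices lie in $\mathcal I$, or $\xi_i<b/M$, or $\xi_j>bM$. In each case $\xi_i|F_{ij}|\le2Kb/M$.

Apply Gram–Schmidt to the rows of $\tilde V$, in order, to obtain $V'$. Their Gram matrix is $I+F\succeq I/2$, so the projection of row $i$ on the span of the earlier rows has norm at most $(2\sum_{j<i}F_{ij}^2)^{1/2}$. Row $i$ therefore moves by at most $3(\sum_{j\le i}F_{ij}^2)^{1/2}$. By (3.2), replacing $\tilde V$ by $V'$ changes the penalty by at most $\sqrt{pK}\cdot6pKb/M<b/64$. But $U\operatorname{diag}(\xi)V'$ represents $W$, which contradicts optimality.

With Theorem 5.1(i), the claim gives $|J|\le|\mathcal I|\sqrt{2\kappa}$. Sum over $b\in2^{\mathbb Z}$. Each index $i$ belongs to $O(\log p)$ of the sets $\mathcal I$. ∎

**Remark.** The exact count is thus $O(p^{8/5}\log p)$ for every grouping. For groups of bounded size, including the $\ell_1$ penalty of FHIM, we have $\kappa=O(p)$ and the exact count is $O(p^{3/2}\log p)$.

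### 5.2 Recovery Near the Threshold

**Problem Setup:** Let $m\to\infty$, and let $\omega$ be an integer with $2\log m\le\omega\le m^{1/2000}$. Put
$$n=\lceil m^{3/2}\rceil,\qquad s=\omega^{150},\qquad K=\lfloor n^2\omega^{-80}\rfloor .$$
Take $s$ *parts*, each made of $n$ groups of size $m$. Then $p=snm$, $\log p\lesssim\omega$, and $K\asymp p^{6/5}\omega^{-260}$. We have not optimized the exponents of $\omega$.

Each index $e\in[K]$ has $s$ *slots*, one per part, and we identify $e$ with its set of slots. Independently, each slot $\sigma$ receives a uniform group $g(\sigma)$ in its part and a uniform unit vector $u_\sigma$ supported on that group. Define
$$a_e^*=\sum_{\sigma\in e}u_\sigma,\qquad W=\mathrm{od}\Big(\sum_ea_e^*a_e^{*T}\Big).$$
Every planted factor has group norm $s$.

**Theorem 5.3.** *With probability $1-o(1)$, the following hold.*

*(i) $\Omega(W)=(1-o(1))Ks$.*

*(ii) Let $B$ be any optimal representation of $W$. For all but $o(K)$ indices $e$ there are distinct columns $b_{k(e)}$ with $\min_\pm\|b_{k(e)}\pm a_e^*\|_{\mathcal G}=o(s)$.*

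*(iii) Every representation with fewer than $K/(400\omega^2)$ columns has penalty greater than $\omega\,\Omega(W)$.*

**Corollary 5.1.** *For $0<\varepsilon\le1$, let $K_\varepsilon(p)$ be the least $k$ such that $\Omega_k\le(1+\varepsilon)\Omega$ for all groupings of $p$ features and all interaction matrices. For large $p$,*
$$p^{6/5}/\log^{262}p\ \lesssim\ K_\varepsilon(p)\ \lesssim\ p^{6/5}\log(2/\varepsilon).$$

*Proof.* The upper bound is Theorem 5.1(iii). For the lower bound, use Theorem 5.3(iii) with $\omega=\lceil2\log m\rceil$ and the largest $m$ that fits. Put any unused features in one further group with no interactions. ∎

**Remark.** Taking $\omega$ to be a small power of $m$ shows that restricting to $p$ factors can raise the penalty by a power of $p$. We also obtain the distance to the convex penalty $\Gamma(W)=\inf\{\mathcal S(A):A\text{ represents }W\}$. Theorem 4.1 gives $\Gamma\le\Omega^2\lesssim p^{6/5}\Gamma$, and Theorem 5.3(i) shows that the exponent cannot be lowered.

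The recovery statement transfers to the classifier itself.

**Corollary 5.2.** *Fix $W$. Draw $N$ samples with standard Gaussian features from the logistic model with interactions $W$ and no main effects or bias. In (3.1), let $\mathcal L$ be the average logistic loss, $\lambda_\beta\ge0$, $\lambda\to0$ and $N\lambda\to\infty$. Then, up to zero columns, global minimizers $\hat A$ converge in probability to the set of optimal representations of $W$.*

*Proof.* In the parameters $(\beta,W,\beta_0)$ this is a regular logistic regression of fixed dimension. So the loss at the truth exceeds its minimum by $O_P(1/N)$. Compare a minimizer with the truth, represented optimally. This gives $\mathcal P(\hat A)\le\Omega(W)+o_P(1)$. It also shows that the fitted loss exceeds the minimum by $o_P(1)$, so $\mathrm{od}(\hat A\hat A^T)\to W$ by convexity. Lemma 3.1 and compactness finish the proof. ∎

## 6 Analysis of the Planted Model

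We now prove Theorem 5.3. Although the planted factors lie in dimension $p\ll K$, we show that any cheap representation must assign them nearly orthonormal coefficient vectors. Put
$$t=\sqrt m\,\omega^{-50},\qquad\Theta=\omega^{30},\qquad\theta=\omega^{-42},\qquad\alpha=\omega^{-70}.$$
A *pairing* is an injection $\pi$ from a subset of $[K]$ into $[K]$. Its *slot pairs* are the elements of the sets $e\times\pi(e)$.

### 6.1 Regularity Conditions

**Lemma 6.1.** *With probability $1-o(1)$:*

*(R1) Each group contains at most $2K/n$ slots, and any two groups lie together in at most $\omega$ planted factors.*

*(R2) Any $j\le m$ planted factors occupy at least $(s-20)j$ groups.*

*(R3) For every pairing, one can delete at most $Ks^2\omega^{-14}$ slot pairs so that the remaining pairs $(\sigma,\tau)$ have $g(\sigma)\ne g(\tau)$ and distinct values of $(g(\sigma),g(\tau))$.*

*(R4) Any $j$ slots in one group satisfy $\|\sum u_\sigma u_\sigma^T\|\lesssim1+j\omega/m$.*

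*(R5) $|\langle u_\sigma,u_\tau\rangle|\le m^{-1/3}$ for $\sigma\ne\tau$.*

*Proof.* (R1) follows from binomial tail bounds, and (R5) from spherical concentration.

For (R2), expose the slots of $j$ factors in turn. Each repeats a group with probability at most $j/n\le n^{-1/3}$. Since $s\le n^{1/12}$, the probability of $20j$ repeats is at most $\binom{sj}{20j}n^{-20j/3}\le n^{-5j}$. There are at most $n^{2j}$ choices of the factors.

For (R3), delete the pairs within one part, and then delete repeated values. The expected number deleted is at most $Ks+s^2K^2/n^2=o(Ks^2\omega^{-14})$. Each of the $Ks$ slots affects this number by at most $2s$. The failure probability is thus at most $\exp(-K\omega^{122}/8)$, and there are at most $(K+1)^K$ pairings.

For (R4), the largest singular value of $j$ independent uniform unit vectors is 1-Lipschitz and has mean $O(1+\sqrt{j/m})$ [21]. Apply spherical concentration and a union bound over the at most $(Ks)^j$ sets. ∎

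### 6.2 Test Matrices

Fix the groups $g(\sigma)$. A *test* $\mathcal E$ is a set of ordered slot pairs, with signs $\epsilon_{\sigma\tau}$, such that:

* each slot occurs at most $s$ times in each position;
* the pairs $(g(\sigma),g(\tau))$ are distinct, and $g(\sigma)\ne g(\tau)$.

For unit vectors $v_\sigma$ supported on $g(\sigma)$, put $Z(v)=\sum_{\mathcal E}\epsilon_{\sigma\tau}v_\sigma v_\tau^T$.

A *list* is a family of nonzero vectors of norm at most $t$, with entries in $(\theta/\sqrt m)\mathbb Z$, and with at most $Ks\omega^{-29}$ nonzero blocks in total. Lists will record the large blocks of a competing representation. The next lemma says that, after a small perturbation, the planted vectors behave as if they were independent of the list and the test.

**Lemma 6.2.** *With probability $1-o(1)$ over $u$, every test and every list admit unit vectors $v_\sigma$ that satisfy (R4) and*
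$$\sum_\sigma\|u_\sigma-v_\sigma\|^2\lesssim Ks\omega^{-28}, \tag{6.1}$$
*and for which $Z=Z(v)$ obeys the following bounds. For all $x$ in the list and all groups $g$,*
$$\|(Zx)_g\|+\|(Z^Tx)_g\|\lesssim s\omega t/\sqrt m . \tag{6.2}$$
*For all vectors $a,b$,*
$$|a^TZb|\lesssim s\omega\Big(\|a\|\|b\|+\frac{(\|a\|+\|b\|)(\|a\|_{\mathcal G}+\|b\|_{\mathcal G})}{\sqrt m}\Big). \tag{6.3}$$

*Proof.* Fix the test and the list. We first show that independent uniform $v_\sigma$ satisfy (R4), (6.2) and (6.3) with probability at least $1/2$. As a multigraph on slots, the test has degree at most $2s$, so it splits into $4s$ matchings. Within one matching all the vectors are independent.

For (6.2), spherical concentration gives $|\langle v_\tau,x\rangle|\lesssim\sqrt{\omega/m}\,\|x_{g(\tau)}\|$ for all $\tau$ and $x$. One matching contributes $\sum\pm v_\sigma\langle v_\tau,x\rangle$ to $(Zx)_g$, where the slots $\tau$ lie in distinct groups. Conditionally on these $v_\tau$, vector Hoeffding bounds the norm by $C\omega t/\sqrt m$, except with probability $p^{-10}$. A union bound and a sum over matchings give the estimate. The same applies to $Z^T$.

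For (6.3), let $S$ be a set of groups, and let $Z_{SS}$ be the corresponding principal submatrix. Matrix Bernstein applies to each matching in $Z_{SS}$ with $R=1$ and variance at most $|S|/m$. The map $v\mapsto Z(v)$ is $2\sqrt s$-Lipschitz in Frobenius norm, since its terms occupy distinct blocks. Spherical concentration and a union bound therefore give, for all $S$,
$$\|Z_{SS}\|\lesssim s\omega\big(1+\sqrt{|S|/m}\big).$$

Order the groups by decreasing $\|a_g\|+\|b_g\|$. Let $S_j$ consist of the first $2^jm$ groups, and put $D_0=S_0$ and $D_j=S_j\setminus S_{j-1}$. Let $\mu_j=\sum_{g\in D_j}(\|a_g\|+\|b_g\|)$. For $j\ge1$, the restrictions of $a$ and $b$ to $D_j$ have norm $O(\mu_{j-1}/\sqrt{2^jm})$. So the blocks whose larger shell index is $j$ contribute $O(s\omega\mu_{j-1}(\|a\|+\|b\|)/\sqrt m)$ to $a^TZb$. The blocks within $D_0$ contribute $O(s\omega\|a\|\|b\|)$. Summing proves (6.3).

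By spherical concentration, $u$ lies at squared distance more than $CKs\omega^{-28}$ from this set of good $v$ with probability at most $2\exp(-cCKsm\omega^{-28})$. There are $\exp(O(Ks^2\omega))$ tests. Each block of a list has $\exp(O(m\omega))$ possible positions and values, so there are $\exp(O(Ksm\omega^{-28}))$ lists. Since $s\omega\le m\omega^{-28}$, a union bound with large $C$ finishes the proof. ∎

### 6.3 Coefficient Vectors

Assume from now on that the conclusions of Lemmas 6.1 and 6.2 hold. For slots $\sigma,\tau$, let $\chi_{\sigma\tau}=1$ if they belong to the same planted factor, and $\chi_{\sigma\tau}=0$ otherwise.

**Lemma 6.3.** *Let $B$ represent $W$, with $\mathcal P(B)\le\omega Ks$, and put $c_k=\|b_k\|_{\mathcal G}$. There are vectors $r_\sigma$, whose coordinates are indexed by the columns of $B$, such that*
$$\sum_\sigma|r_{\sigma k}|\le(1+40\omega^{-8})c_k\quad\text{for all }k, \tag{6.4}$$
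*and, for every pairing $\pi$,*
$$\sum_e\ \sum_{(\sigma,\tau)\in e\times\pi(e)}|\langle r_\sigma,r_\tau\rangle-\chi_{\sigma\tau}|\lesssim Ks^2\omega^{-4}. \tag{6.5}$$

*Proof.* *Step 1: bounding the columns.* Put $\Lambda=\sum u_\sigma u_\sigma^T$ and $\Sigma^*=\sum a_e^*a_e^{*T}\preceq s\Lambda$. By (R1) and (R4), $\|\Lambda\|\lesssim\sqrt m\,\omega^{-79}$, so $\|\Sigma^*\|\le t^2/2$.

We have $BB^T=\Sigma^*+D\succeq D$ for a diagonal $D$. The singular values of $B$ sum to at most $\mathcal P(B)$. Hence $O(\omega Ks/t)$ entries of $D$ exceed $t^2/2$. Let $\Pi$ be the projection that deletes those coordinates. Then
$$\|\Pi B\|\le t,\qquad\sum_\sigma\|u_\sigma-\Pi u_\sigma\|^2\lesssim\frac{\omega Ks}t\|\Lambda\|\lesssim Ks\omega^{-28}. \tag{6.6}$$

Write $\Pi b_k=x_k+y_k+z_k$ as follows:

* $x_k$ consists of the blocks of norm above $\Theta$, with entries rounded toward zero to $(\theta/\sqrt m)\mathbb Z$;
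* $y_k$ consists of the blocks with norm in $(\theta,\Theta]$;
* $z_k$ is the remainder, whose blocks have norm at most $\theta$.

All three have norm at most $t$ and group norm at most $c_k$. Also $\|y_k\|^2\le\Theta c_k$ and $\|z_k\|^2\le\theta c_k$. The nonzero $x_k$ form a list.

*Step 2: defining the vectors.* Let $S_k$ be the set of groups supporting $y_k$. Then $|S_k|\le c_k/\theta$ and $|S_k|\le t^2/\theta^2=m\omega^{-16}$. Write $e\sim k$ if at least $\alpha s$ slots of $e$ lie in $S_k$.

By (R2), any $j\le m$ such indices satisfy $\alpha sj\le|S_k|+20j$. So there are at most $2|S_k|/(\alpha s)<m$ of them. Applying (R2) again gives
$$\sum_{e\sim k}\sum_{\sigma\in e}\|y_{k,g(\sigma)}\|\le c_k+\frac{40\Theta|S_k|}{\alpha s}\le(1+40\omega^{-8})c_k. \tag{6.7}$$

Call $\sigma\in e$ *regular* if $\sum_{k:e\sim k}\|y_{k,g(\sigma)}\|\le\omega^5$. By (6.7), at most $2Ks\omega^{-4}$ slots are irregular. Define
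$$r_{\sigma k}=\langle u_\sigma,y_k\rangle\quad\text{if }\sigma\in e\text{ is regular and }e\sim k, \tag{6.8}$$
and $r_{\sigma k}=0$ otherwise. Then (6.4) holds, and $\|r_\sigma\|_1\le\omega^5$.

*Step 3: choosing a test.* Fix $\pi$. Call a quantity *negligible* if it is $O(Ks^2\omega^{-4})$. The pairs containing an irregular slot contribute negligibly to (6.5). So do the pairs deleted in (R3), since each contributes at most $\omega^{10}+1$.

The remaining pairs form a test $\mathcal E$, with $\epsilon_{\sigma\tau}$ the sign of $\langle r_\sigma,r_\tau\rangle-\chi_{\sigma\tau}$. Take $v$ and $Z$ from Lemma 6.2 for this test and the list from Step 1. By (6.1) and (6.6), the numbers $\delta_\sigma=\|u_\sigma-v_\sigma\|+\|u_\sigma-\Pi u_\sigma\|$ satisfy
$$\sum_{\mathcal E}(\delta_\sigma+\delta_\tau)\lesssim Ks^2\omega^{-14}. \tag{6.9}$$
Since $Z$ has zero diagonal,
$$\sum_k(\Pi b_k)^TZ(\Pi b_k)=\sum_{\mathcal E}\epsilon_{\sigma\tau}(\Pi v_\sigma)^TW(\Pi v_\tau). \tag{6.10}$$

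By (R1) and (R5), each off-diagonal block of $W$ has norm at most $2$, and $u_\sigma^TWu_\tau=\chi_{\sigma\tau}+O(\omega m^{-1/3})$ on $\mathcal E$. By (6.9), the right side of (6.10) therefore differs negligibly from $\sum_{\mathcal E}\epsilon_{\sigma\tau}\chi_{\sigma\tau}$.

*Step 4: evaluating the left side.* By (6.2) and (6.3), the terms involving $x_k$ or $z_k$ total at most
$$Cs\omega\big(\sqrt{\Theta\theta}+t/\sqrt m\big)\sum_kc_k,$$
which is negligible. This leaves $\sum_ky_k^TZy_k$.

Call a slot *active for $k$* if it occurs in a pair of $\mathcal E$ with both groups in $S_k$. Each group contains at most $2|S_k|$ active slots. Let $q_{ek}^2$ be the sum of $\langle v_\sigma,y_k\rangle^2$ over the active slots of $e$. Then (R4) for $v$ gives $\sum_eq_{ek}^2\lesssim\|y_k\|^2\le\Theta c_k$.

If $e\not\sim k$ or $\pi(e)\not\sim k$, Cauchy–Schwarz bounds the contribution of $e\times\pi(e)$ to $y_k^TZy_k$ by $\sqrt\alpha\,s\,q_{ek}q_{\pi(e)k}$. These contributions total $O(\sqrt\alpha\,s\Theta\sum c_k)$, which is negligible.

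What remains is
$$\sum_{(\sigma,\tau)\in\mathcal E}\epsilon_{\sigma\tau}\sum_{k:\ e\sim k,\ \pi(e)\sim k}\langle v_\sigma,y_k\rangle\langle v_\tau,y_k\rangle,$$
where $e$ is the index containing $\sigma$. By regularity, the inner sum is a bilinear form in $(v_\sigma,v_\tau)$ of norm at most $\omega^{10}$. By (6.9), replacing $v$ by $u$ changes the total negligibly, and the result is $\sum_{\mathcal E}\epsilon_{\sigma\tau}\langle r_\sigma,r_\tau\rangle$. Comparing the two sides of (6.10) proves (6.5). ∎

### 6.4 Proof of Theorem 5.3

Let $B$ be as in Lemma 6.3, and put $\bar r_e=s^{-1}\sum_{\sigma\in e}r_\sigma$. Call $\{e,f\}$ *bad*, allowing $e=f$, if $|\langle\bar r_e,\bar r_f\rangle-\mathbf 1_{e=f}|>\omega^{-3}$. A maximal disjoint family of bad sets defines a pairing. By (6.5), it has $O(K/\omega)$ members. Removing them leaves a set $\mathcal K$ of $(1-o(1))K$ indices with
$$|\langle\bar r_e,\bar r_f\rangle-\mathbf 1_{e=f}|\le\omega^{-3}\qquad(e,f\in\mathcal K). \tag{6.11}$$
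By (6.4),
$$s\sum_e\|\bar r_e\|_1\le(1+o(1))\mathcal P(B). \tag{6.12}$$

*Part (i).* On $\mathcal K$ we have $\|\bar r_e\|_1\ge\|\bar r_e\|\ge1-o(1)$. Thus $\mathcal P(B)\ge(1-o(1))Ks$. The planted factors give $\Omega(W)\le Ks$.

*Part (ii).* Let $B$ be optimal. By (6.11) and (6.12), all but $o(K)$ indices have both $\|\bar r_e\|$ and $\|\bar r_e\|_1$ equal to $1+o(1)$. Since $\|r\|_\infty\ge\|r\|^2/\|r\|_1$, each such $\bar r_e$ is within $o(1)$ of a signed coordinate vector, say at $k(e)$. The $k(e)$ are distinct by (6.11). After flipping columns, we may take all the signs positive.

By (6.4), $c_{k(e)}\ge(1-o(1))s$. Since $\sum c_k\le Ks$, all but $o(K)$ of these columns have $c_{k(e)}=(1+o(1))s$. By (6.5) for the identity pairing, after discarding $o(K)$ further indices we also have
$$\sum_{\sigma,\tau\in e}|\langle r_\sigma,r_\tau\rangle-1|=o(s^2).$$

Fix a remaining $e$. Put $k=k(e)$ and $J=\{\sigma\in e:r_{\sigma k}\ge1\}$. Then
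$$\Big(\sum_Jr_{\sigma k}\Big)^2\le\Big\|\sum_Jr_\sigma\Big\|^2\le|J|^2+o(s^2),$$
so $\sum_J(r_{\sigma k}-1)=o(s)$. The mean of $r_{\sigma k}$ over $e$ is $1+o(1)$, and therefore $\sum_{\sigma\in e}|r_{\sigma k}-1|=o(s)$. Thus $\tilde a=\sum_{\sigma\in e}r_{\sigma k}u_\sigma$ satisfies $\|\tilde a-a_e^*\|_{\mathcal G}=o(s)$.

By construction and (6.8), $y_k$ is a blockwise orthogonal projection of $b_k$, and $\tilde a$ is one of $y_k$. So all three have group norm $(1+o(1))s$. For any blockwise orthogonal projection $a'$ of $a$, Pythagoras and Cauchy–Schwarz give
$$\|a-a'\|_{\mathcal G}^2\le\|a\|_{\mathcal G}^2-\|a'\|_{\mathcal G}^2 .$$
Applying this twice yields $\|b_k-a_e^*\|_{\mathcal G}=o(s)$.

*Part (iii).* Suppose $\mathcal P(B)\le\omega\,\Omega(W)\le\omega Ks$. By (6.12), at least $K/3$ indices in $\mathcal K$ have $\|\bar r_e\|_1\le4\omega$. Each of these has a coordinate of absolute value at least $1/(8\omega)$. If $q$ of them share that coordinate, align their signs and use (6.11):
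$$\frac{q^2}{64\omega^2}\le\Big\|\sum\pm\bar r_e\Big\|^2\le q+\frac{q^2}{\omega^3}.$$
Hence $q\le128\omega^2$, and $B$ has at least $K/(384\omega^2)$ columns. ∎

## 7 Conclusions

We determined, up to logarithmic factors, how many factors the Group FHIM penalty can use. About $p^{6/5}$ factors always come close to the minimum penalty, and nearly that many are sometimes necessary. Almost up to that number, the penalty can single out the planted factors, even though $p$ factors would reproduce the same interactions. These results concern global minimizers with non-overlapping groups. They do not describe the output of the greedy algorithm in [18].

Two questions remain open. (i) The largest exact number of nonzero factors, including exponentially small ones, lies between $p^{6/5}/\log^{O(1)}p$ and $O(p^{8/5}\log p)$. We have not determined it. (ii) We do not know the corresponding threshold for the overlapping group penalty.
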